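\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\SR{\mathbb{S}_R}
\def\sF{\mathsf{F}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\sech{\operatorname{sech}}
\def\Tr{\operatorname{Tr}}
\def\e{\epsilon}

\begin{document}

\title{Correlation span and storage capacity of neural networks with long Hebbian length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network that applies Hebbian learning to patterns up to $d$ steps apart in a cyclic sequence turns temporal order into correlations between attractors. We determine these attractors when the Hebbian length $d$ is large. We consider $N$ neurons, $P$ random binary patterns, a positive delayed coupling and any fixed fraction of the glass temperature below one, in the limit where $d\to\infty$, $P/d^2\to\infty$ and $d^2P/N$ converges. We prove that the free energy of an overlap profile is, to relative order $d^{-2}$, a cubic nonlinear Schr\"odinger energy plus an explicit spin glass term, which has full replica symmetry breaking at zero temperature. Correlated attractors are defined as localized profiles surrounded by a free-energy barrier on this scale. They are solitons with a width of order $d^2$. At zero temperature they exist exactly when the limit of $d^2P/N$ is less than $\frac{3}{2048}\max_{0<\theta\le\pi/2}\theta^{-1}\sin^4\theta\approx9.87\times10^{-4}$. We also obtain the load at which they cease to be the equilibrium states, and the correlation between two attractors as a function of their separation.
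\end{abstract}

\maketitle

\section{Introduction}

In the temporal cortex of the monkey, unrelated images that are learned in a fixed order come to evoke correlated activity~\cite{Miyashita}. Griniasty, Tsodyks and Amit explained this by adding to the Hopfield model~\cite{Hopfield} a Hebbian term between consecutive patterns~\cite{GTA}. The resulting \emph{correlated attractors} overlap with several neighboring patterns. Their capacity was computed under replica symmetry~\cite{CT}, and their span can be enlarged by inhibition~\cite{HF}. Jiang \emph{et al.} extended the learning window to an arbitrary Hebbian length $d$~\cite{Jiang}. They found numerically that the span grows quickly with $d$, and drew replica-symmetric phase diagrams for $d=1,2$. Zhou \emph{et al.} derived the eigenvalue spectrum and the glass temperature of this model, and suggested that the span may be related to the shape of the spectrum~\cite{Zhou}. The question behind these works is how the microscopic learning window sets the span and the stability of the attractors. We know of no earlier formula for either as a function of $d$.

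Mathematical work on this family of models has concerned low load~\cite{AFM}. For the standard Hopfield model, energy barriers at small extensive load go back to Newman~\cite{Newman}, and the free energy at every load was recently identified~\cite{Ali}. The latter proof uses the symmetry under permutations of the patterns, and a single condensed pattern suffices there. In the present problem that symmetry is absent, and the number of condensed patterns diverges with $d$.

In this paper, we answer the question for large $d$ and positive delayed coupling, with a sequence much longer than $d^2$ and a load $P/N$ of order at most $d^{-2}$. The mechanism is a competition between two small terms. A state spread over $\ell$ patterns produces local fields that are not quite Gaussian, which gains an energy of order $1/\ell$. Confining it to $\ell$ patterns costs an energy of order $d^2/\ell^2$. Hence $\ell$ is of order $d^2$: the span is quadratic in the learning window. The noise from the other patterns enters at the same order when $P/N$ is of order $d^{-2}$. Theorem~\ref{th1} gives the exact free-energy landscape on this scale. Theorem~\ref{th2} deduces the shape of the attractors and the sharp load at which their barriers disappear, and Theorem~\ref{th3} gives their correlation function. No replica assumption is made. The noise is bounded above by the interpolation of Guerra and Talagrand~\cite{Guerra,Talagrand}, and below by Subag's Hessian ascent~\cite{Subag} with the gradual revealing of disorder introduced by Huang and Sellke~\cite{HS}. The two bounds meet because of a concavity property of the neural transfer function.

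\section{Model}

The network has neurons $s_i=\pm1$, $i=1,\dots,N$, and independent uniform signs $\xi_i^\mu$, $\mu\in\mathbb{Z}_P$. Its Hamiltonian is $\mathcal{H}(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j$, with~\cite{Jiang,Zhou}
\begin{equation}
J_{ij}=\frac1N\sum_{\mu}\Big[c\,\xi_i^\mu\xi_j^\mu+\gamma\sum_{r=1}^d\big(\xi_i^\mu\xi_j^{\mu+r}+\xi_i^{\mu+r}\xi_j^\mu\big)\Big].
\end{equation}
We fix $c\in\R$ and $\gamma>0$. Write $\xi_i=(\xi_i^\mu)_\mu$, so that $J_{ij}=\xi_i\cdot X\xi_j/N$ for a circulant matrix $X$ with eigenvalues $\Lambda(k)=c+2\gamma\sum_{r=1}^d\cos rk$. Put $K=X/\Lambda(0)$ and let $m=N^{-1}\sum_i\xi_is_i$ be the overlap vector. Up to a term independent of $s$, we have $-\mathcal{H}=\frac12N\Lambda(0)\,m\cdot Km$. The relevant scale is the curvature of the spectrum of $X$ at its upper edge,
\begin{equation}
\sigma^2=-\frac{\Lambda''(0)}{\Lambda(0)}=\frac{\gamma d(d+1)(2d+1)}{3(c+2\gamma d)}\sim\frac{d^2}{3}.
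\end{equation}
With $\alpha=P/N$, all limits are taken along an arbitrary sequence such that
\begin{equation}\label{limit}
d\to\infty,\qquad L=P/\sigma^2\to\infty,\qquad a_N=\alpha\sigma^2\to a\in[0,\infty).
\end{equation}
In particular, $N$ may be arbitrarily large compared with $d$. The temperature is $T\Lambda(0)$, with $T\in[0,1)$ fixed. The glass temperature of Ref.~\cite{Zhou} is $\Lambda(0)[1+o(1)]$ in this limit. We write w.h.p.\ for ``with probability tending to one''. The positive constants $C$ and $c_0$ may change from line to line.

For a set $\cS$ of states, define
\begin{equation}
F(\cS)=\frac TN\ln\sum_{s\in\cS}2^{-N}e^{N m\cdot Km/2T},
\end{equation}
and $F(\cS)=\max_\cS\frac12m\cdot Km$ at $T=0$. With this sign convention, larger values are favored.

Let $f(x)=T\ln\cosh(x/T)$. At $T=0$, let $f(x)=|x|$ and $f'(0)=1$. Let $Z,\tilde Z$ be standard Gaussian variables with correlation $q$, and put $g(t)=\E f(\sqrt tZ)$. We have
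\begin{equation}\label{fourier}
f(x)=\int_0^\infty\frac{1-\cos yx}{y^2}\,\varphi(y)\,dy,\qquad \varphi(y)=\frac{Ty}{\sinh(\pi Ty/2)}\in(0,2/\pi],
\end{equation}
where $\varphi=2/\pi$ at $T=0$. Hence $g''<0$, and $2g'$ decreases from $1/T$ to $0$. We define $\rho>0$ by $2g'(\rho^2)=1$ and set
\begin{equation}
F_0=g(\rho^2)-\frac{\rho^2}{2},\quad \kappa=-4\rho^2g''(\rho^2),\quad \Gamma(q)=\E f'(\rho Z)f'(\rho\tilde Z),\quad \Theta=\frac{\Gamma}{\rho^2},\quad \Delta=\Theta'.
\end{equation}
Both $F_0$ and $\kappa$ are positive. At $T=0$, $\rho^2=2/\pi$, $\kappa=1$ and $\Theta(q)=\arcsin q$.

\begin{lemma}\label{concave}
The function $\Delta$ is a nonconstant even power series with nonnegative coefficients, and $\Delta(0)=1$. The function $\Delta^{-1/3}$ is strictly concave on $[0,1)$.
\end{lemma}

\begin{proof}
The product $\sech^2x=\prod_{j\ge1}[1+4x^2/((2j-1)\pi)^2]^{-2}$ is a Laplace transform in $x^2$. So $f''/2$ is a mixture of centered Gaussian densities~\cite{AM}, with variance zero at $T=0$. Therefore $\Delta(q)=\E f''(\rho Z)f''(\rho\tilde Z)$ is a positive mixture of the functions $h(q)=(1-r^2q^2)^{-1/2}$ with $0<r\le1$. Also $\Delta(0)=[2g'(\rho^2)]^2=1$. Each $h^{-1/3}$ has a negative second derivative, which means that $hh''>\frac43h'^2$. By the Cauchy--Schwarz inequality, mixtures satisfy the same inequality.
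\end{proof}

For $0<M<1$ define
\begin{equation}\label{tau}
\tau(M)=\min_{M<q\le1}\frac{\Theta(q)}{q-M},\qquad S(M)=\frac12\int_M^1[a\tau(x)]^{2/3}dx .
\end{equation}
The minimizer $q_M$ solves $q-\Theta(q)/\Delta(q)=M$ if this equation has a root, and equals $1$ otherwise. We set $\tau(0)=1$ and $q_0=0$. Then $\tau'=\tau/(q_M-M)>0$, and $\tau\to\infty$ as $M\to1$. The function $S$ is continuous and concave on $[0,1]$, with $S'\le-a^{2/3}/2$. It also has the form
\begin{equation}\label{Sz}
S(M)=\frac32\int_M^1z_M(q)\,dq,\qquad z_M(q)=\big[a\max\{\tau(M),\Delta(q)\}\big]^{2/3},
\end{equation}
since both sides have the same derivative and vanish at $M=1$.

\section{Free-energy landscape of the overlap profile}

We place pattern $\mu$ at the point $\mu/\sigma^2$ of the ring $\T=\R/L\mathbb{Z}$. A vector $w\in\R^P$ corresponds to the step function $u(x)=\sigma w_{\lfloor\sigma^2x\rfloor}/\rho$. Writing $\|\cdot\|$ for the norm of $L^2(\T)$ and $|\cdot|$ for the Euclidean norm, we have
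\begin{equation}
\|u\|=|w|/\rho,\qquad \|u\|_4^4=\sigma^2\rho^{-4}\textstyle\sum_\mu w_\mu^4 .
\end{equation}
The \emph{profile} $\phi_s$ of a state is the function corresponding to $m$. We compare profiles in $L^4(\T)$, because this norm detects the condensed overlaps and ignores noise spread over the whole ring. For $\cA\subset L^4(\T)$, let $\cA^\delta$ be its closed $\delta$-neighborhood, and put
\begin{equation}
\sF(\cA)=\frac{2\sigma^2}{\rho^2}\big[F(\{s:\phi_s\in\cA\})-F_0\big].
\end{equation}
The limiting landscape is
\begin{equation}
\cF(v)=\cE(v)+S(\|v\|^2),\qquad \cE(v)=\frac\kappa6\|v\|_4^4-\frac12\|v'\|^2,
\end{equation}
for $v\in H^1(\T)$ with $\|v\|\le1$, and $\cF=-\infty$ otherwise. We call $\|v\|^2$ the mass of $v$.

\begin{theorem}\label{th1}
Fix $T\in[0,1)$ and $\delta>0$. In the limit \eqref{limit}, w.h.p.,

(a) $\sF(\cA)\le\max\{\sup_{\cA^\delta}\cF+\delta,\,-1/\delta\}$ for every $\cA\subset L^4(\T)$;

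(b) $\sF(\{v\}^\delta)\ge\cF(v)-\delta$ for every $v$ with $\cF(v)\ge-1/\delta$.
\end{theorem}

We first replace the neurons by a spherical spin glass of slow Fourier modes. We then solve that model by two matching bounds.

\subsection{Reduction to a spherical model}

Label the Fourier modes of $\mathbb{Z}_P$ by $p=\sigma^2k\in(2\pi/L)\mathbb{Z}$, with $|p|\le\pi\sigma^2$, and normalize them so that $\|u\|^2=\sum_p|\hat u_p|^2$. The eigenvalues of $K$ satisfy the elementary estimates
\begin{equation}\label{kernel}
1-K=\frac{p^2}{2\sigma^2}\Big[1+O\Big(\frac{p^2}{\sigma^2}\Big)\Big],\qquad 1-K\ge c_0\min\Big\{\frac{p^2}{\sigma^2},1\Big\},\qquad |K|\le C\min\Big\{1,\frac{\sigma}{|p|}\Big\}.
\end{equation}
We write $K=K_+-K_-$ for the positive and negative parts.

Let $V_R$ be the space of real combinations of modes with $|p|\le R$, where $R\ge1$. Let $\Pi$ be the projection onto $V_R$, and let $\SR$ be its unit sphere. For fixed $R$, we identify $u\in V_R$ with the trigonometric polynomial that interpolates it. The two have the same $L^2$ and $L^4$ norms, and differ by $O(\sigma^{-2})\|u\|$ in both. Put $\|u\|_*^2=\sum_p(1+|p|^{5/4})|\hat u_p|^2$. The Cauchy--Schwarz inequality gives, at the points $\mu/\sigma^2$,
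\begin{equation}\label{sobolev}
\|u\|_\infty\le C\|u\|^{1/5}\|u\|_*^{4/5},\qquad |u(x)-u(y)|\le C\|u\|_*|x-y|^{1/8}.
\end{equation}
Moreover $\|u-\Pi u\|\le R^{-5/8}\|u\|_*$. For corresponding $u$ and $w$, define
\begin{equation}
\hat f(w)=\frac1N\sum_if(\xi_i\cdot w),\qquad \cZ(u)=\frac{2\sigma^2}{\rho^2}\big[\hat f(w)-\E\hat f(w)\big].
\end{equation}

\begin{lemma}\label{mean}
Let $c_0\le|w|\le5$. Then $|\E\hat f(w)-g(|w|^2)|\le C\sigma^{-2}\|u\|_*^{8/5}$. Uniformly for bounded $\|u\|_*$,
\begin{equation}
\E\hat f(w)=g(|w|^2)-\tfrac13g''(|w|^2)\textstyle\sum_\mu w_\mu^4+o(\sigma^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{fourier},
\[
\E\hat f(w)-g(|w|^2)=\int_0^\infty\Big[e^{-y^2|w|^2/2}-\prod_\mu\cos yw_\mu\Big]\frac{\varphi(y)}{y^2}\,dy .
\]
Put $b=\max_\mu|w_\mu|\le C\sigma^{-1}\|u\|_*^{4/5}$. For $y\le1/b$, the bracket equals
\[
e^{-y^2|w|^2/2}\Big[\tfrac1{12}y^4\textstyle\sum_\mu w_\mu^4+O\big((y^6+y^8)b^4\big)\Big],
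\]
which gives the main term. On any interval $I$ of length $1/b$, H\"older's inequality, used as in Ref.~\cite{Ball}, gives
\[
\int_I\prod_\mu|\cos yw_\mu|\,dy\le\prod_{\mu:\,w_\mu\ne0}\Big(\int_I|\cos yw_\mu|^{|w|^2/w_\mu^2}dy\Big)^{w_\mu^2/|w|^2}\le\frac{\sqrt{2\pi}}{|w|}.
\]
Here we used $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$. Thus the product contributes at most $C(Y^{-2}+b/Y)$ on $y\ge Y$. Taking $Y=1/b$ proves the first claim.

Now let $\|u\|_*$ be bounded, and take $Y=A\sigma$ with $A$ large and fixed. The range $y\ge Y$ contributes $O(A^{-1}\sigma^{-2})$. If $1/b\le y\le Y$, the largest of the numbers $y|w_\mu|$ is at least $1$, and the smallest is at most $5A/\sqrt L=o(1)$. By the H\"older continuity in Eq.~\eqref{sobolev}, at least $c_A\sigma^2$ of them lie in $[1/4,3/4]$, with $c_A>0$. The product is therefore exponentially small in $\sigma^2$. So are the Gaussian terms on $y\ge1/b$. Finally let $A\to\infty$.
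\end{proof}

\begin{lemma}\label{chain}
W.h.p., for all $t\ge1$ and all $u,\tilde u$ with $\|u\|_*,\|\tilde u\|_*\le t$,
\[
|\cZ(u)-\cZ(\tilde u)|\le C\sqrt{a_N}\,t\,\|u-\tilde u\|^{1/6}.
\]
\end{lemma}

\begin{proof}
Since $f$ is $1$-Lipschitz, $\cZ(u)-\cZ(\tilde u)$ has subgaussian norm at most $C\sqrt{a_N/L}\,\|u-\tilde u\|$. Projection onto $V_R$ with $R$ of order $2^{8j/5}$ shows that the unit ball of $\|\cdot\|_*$ has a $2^{-j}$-net in $L^2$ with at most $\exp(CL2^{5j/3})$ points. Scale these nets by $t=2^i$. Outside an event of probability $\exp[-(i+1)L2^{5j/3}]$, all increments of length $O(t2^{-j})$ between points of levels $j$ and $j+1$ are at most $C\sqrt{a_N(i+1)}\,t2^{-j/6}$. The same holds within level $j$. Summing over $i,j\ge0$ and chaining from the scale $\|u-\tilde u\|$ gives the bound $C\sqrt{a_N(i+1)}\,t^{5/6}\|u-\tilde u\|^{1/6}$.
\end{proof}

The spherical model is $H(u)=\cE(u)+\cZ(u)$ on $\SR$.

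\begin{proposition}\label{reduce}
For each $\delta>0$ there is $C_\delta$ such that, for every sufficiently large fixed $R$, w.h.p.,

(a) $\sF(\cA)\le\max\big\{\sup\{H(u):u\in\SR\cap\cA^\delta,\ \|u'\|\le C_\delta\}+\delta,\,-1/\delta\big\}$ for all $\cA$;

(b) $\sF(\{u\}^\delta)\ge H(u)-\delta$ for all $u\in\SR$.
\end{proposition}

\begin{proof}
Let $\mathbb{Q}_w$ be the product law of neurons with means $f'(\xi_i\cdot w)$. For $T>0$,
\begin{equation}\label{Qw}
2^{-N}e^{Nw\cdot m/T}=e^{N\hat f(w)/T}\,\mathbb{Q}_w(s).
\end{equation}
Put $I_w(\cS)=-(T/N)\ln\mathbb{Q}_w(\cS)$ for $T>0$, and $I_w(\cS)=\min_\cS[\hat f(w)-w\cdot m]$ for $T=0$. In both cases $I_w\ge0$.

(a) Since $K$ is indefinite, we introduce the Fourier multipliers
\[
\bar K=K_++\sigma^{-3/4}(1-K_+),\qquad D=\min\{p^2,\sigma^{1/8}|p|^{5/4}\},\qquad B=1+\frac{(1-\sigma^{-1/2})D-\sigma^{-1/2}}{2\sigma^2}.
\]
By Eq.~\eqref{kernel}, $1-\bar KB\ge\sigma^{-5/2}/4$ for $|p|\le\sigma^{1/2}$, and $\bar K(B-1)\le C\sigma^{-1/8}(1-\bar K)$ for larger $|p|$. Hence $1-\bar KB\ge c_0\sigma^{-5/2}$ everywhere, and $\bar KB=O(\sigma^{-1/8})$ for $|p|\ge\sigma^{3/2}$. It follows that $\ln\det(1-\bar KB)=o(P)$.

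Let $\bar F$ be defined like $F$, with $\bar K$ in place of $K$, and put $\Psi(w)=\hat f(w)-\frac12w\cdot Bw$. We claim that
\begin{equation}\label{HS}
\bar F(\cS)\le\sup\big\{\Psi(w)-I_w(\cS):\ |w-\bar Km(s)|\le\sqrt{2\alpha}\text{ for some }s\in\cS\big\}+o(\sigma^{-2}).
\end{equation}
At $T=0$, take $w=\bar Km$ and use $\bar K^{-1}\ge B$. For $T>0$, write $e^{Nm\cdot\bar Km/2T}=\E_we^{Nw\cdot m/T}$, where $w$ is centered Gaussian with covariance $T\bar K/N$. The tilted law of $w$ has mean $\bar Km$ and total variance at most $\alpha$. Restricting to $|w-\bar Km|\le\sqrt{2\alpha}$ thus loses at most a factor of two. Now sum over $s\in\cS$ using Eq.~\eqref{Qw}. Since $\E_we^{Nw\cdot Bw/2T}=\det(1-\bar KB)^{-1/2}$, Eq.~\eqref{HS} follows.

We next confine $w$. W.h.p.\ the pattern matrix has norm at most $2\sqrt N$~\cite{Vershynin}, so $\hat f(w)\le2|w|$. Then $\Psi(w)\ge F_0/2$ implies $F_0/4\le|w|\le5$. Put $\|u\|_D^2=\sum_pD|\hat u_p|^2$, so that $\|u\|_*^2\le2\|u\|^2+\|u\|_D^2$. In this range of $|w|$, Lemmas~\ref{mean} and~\ref{chain} give
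\begin{equation}\label{apriori}
\frac{2\sigma^2}{\rho^2}[\Psi(w)-F_0]\le-c_0\sigma^2(\|u\|-1)^2-\tfrac14\|u\|_D^2+C(1+\|u\|_D)^{8/5}.
\end{equation}
Thus $\Psi\le F_0+C\sigma^{-2}$ everywhere. Suppose that the left side of Eq.~\eqref{apriori} is at least $-2/\delta$. Then $\|u\|_D$ is bounded and $\|u\|=1+O(1/\sigma)$. The function $\tilde u=\Pi u/\|\Pi u\|$ has $\|\tilde u'\|\le C_\delta$, and it is close to $u$ in $L^2$ and $L^4$ when $R$ is large. Also $D=p^2$ on $V_R$ for large $\sigma$. By the same two lemmas, the left side of Eq.~\eqref{apriori} is at most $H(\tilde u)+\delta/2$.

It remains to compare $u$ with $\phi_s$. We have
\[
m\cdot Km\le m\cdot\bar Km-\sigma^{-3/4}m\cdot(1-K_+)m .
\]
The states with $m\cdot(1-K_+)m>\sigma^{-9/8}$ therefore have total scaled free energy at most $C-c_0\sigma^{1/8}$, and can be discarded. The other states satisfy $|m-\bar Km|^2\le\sigma^{-9/8}$. For them, the vector $w$ in Eq.~\eqref{HS} obeys $\|u-\phi_s\|_4^4\le C\sigma^2|w-m|^4=o(1)$. This proves (a).

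(b) Let $u\in\SR$ and $\bar m=N^{-1}\sum_i\xi_if'(\xi_i\cdot w)$. This is a subgradient of the convex function $\hat f$ at $w$. Consider any $y\in\R^P$ with $|y|=O(1/\sigma)$ whose corresponding function is bounded in $\|\cdot\|_*$. Lemmas~\ref{mean} and~\ref{chain} and the concavity of $g$ give, uniformly,
\[
(\bar m-w)\cdot y\le\hat f(w+y)-\hat f(w)-w\cdot y\le\tfrac12|y|^2+o(\sigma^{-2}).
\]
Choosing $y$ of length $\sigma^{-5/4}$ along $\bar m-w$ gives $|\bar m-w|=o(\sigma^{-3/4})$. The choice $y=t\sigma^{-1}K_-\bar m/|K_-^{1/2}\bar m|$ is also allowed, by Eq.~\eqref{kernel}, and it is orthogonal to $w$. It gives $\sigma|K_-^{1/2}\bar m|\le Ct+o(1)/t$. Letting $t\to0$, we get $\bar m\cdot K_-\bar m=o(\sigma^{-2})$.

Under $\mathbb{Q}_w$, the mean of $|m-\bar m|^2$ is at most $\alpha$. The mean of $|K_-^{1/2}(m-\bar m)|^2$ is at most $N^{-2}\sum_i\xi_i\cdot K_-\xi_i$. This bound does not depend on $w$, and its expectation is $\Tr K_-/N=o(\sigma^{-2})$. So, with $\mathbb{Q}_w$-probability at least $1/2$, we have $\|\phi_s-u\|_4=o(1)$ and $m\cdot K_-m=o(\sigma^{-2})$. On this event,
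\[
\tfrac12m\cdot Km\ge w\cdot m-\tfrac12w\cdot K^{-1}w-o(\sigma^{-2}),
\]
because $K>0$ on $V_R$. By Eq.~\eqref{Qw}, or directly at $T=0$, these states have $F\ge\hat f(w)-\frac12w\cdot K^{-1}w-o(\sigma^{-2})$. Lemma~\ref{mean} and Eq.~\eqref{kernel} complete the proof.
\end{proof}

For $a>0$, let $G$ be the centered Gaussian process on $\SR$ with
\begin{equation}
\E G(u)G(\tilde u)=\frac{\nu(\langle u,\tilde u\rangle)}{L},\qquad \nu(q)=4a\int_0^q\Theta=\frac{4a}{\rho^4}\operatorname{Cov}\big(f(\rho Z),f(\rho\tilde Z)\big).
\end{equation}
By Lemma~\ref{concave}, this is an even mixed spherical spin glass, and $\nu$ is convex on $[-1,1]$.

\begin{lemma}\label{gauss}
Fix $a>0$, $R$ and $k\in\{1,2\}$. For a nonempty deterministic set $U\subset\SR^k$ and a bounded deterministic function $\psi$ on $U$, let $Y=\sup_U[\psi+\sum_l\cZ(u^l)]$. Uniformly in $U$ and $\psi$,
\[
\E Y=\E\sup_U\Big[\psi+\sum_lG(u^l)\Big]+o(1),\qquad \mathbb{P}(|Y-\E Y|>\e)\le Ce^{-c_0\e^2L}.
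\]
\end{lemma}

\begin{proof}
The variable $Y$ is a convex function of the patterns, with Lipschitz constant $C\sigma^2/\sqrt N\le C/\sqrt L$. The tail bound is Talagrand's inequality for convex Lipschitz functions of independent signs~\cite{Talagrand96}.

For the mean we use Lindeberg's method~\cite{Chatterjee}. Divide $U$ into $e^{C_\e L}$ cells of diameter $\e$. Keep one point in each cell, and assign to it the supremum of $\psi$ over the cell. By Dudley's inequality~\cite{Vershynin}, this changes both expectations by an amount that tends to zero with $\e$, uniformly in $N$. Replace the maximum by $(\beta L)^{-1}\ln\sum e^{\beta L(\cdot)}$, at a cost $C_\e/\beta$.

Write $\cZ$ as a sum of $N$ independent centered processes, one for each neuron. Write $G$ as a sum of $N$ independent copies of $G/\sqrt N$. After multiplication by $\beta L$, each summand has subgaussian norm $O(\beta\alpha)$ at each point. The covariances of corresponding summands differ by $o(\beta^2\alpha^2)$ uniformly. This follows from the central limit theorem, since $\max_\mu|w_\mu|\le C_R/\sigma$ on $\SR$.

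Let $W$ be one such summand, and let $\langle\cdot\rangle$ be a Gibbs average independent of it. By Jensen's inequality, the third derivative of $t\mapsto\ln\langle e^{tW}\rangle$ is bounded in absolute value by $8\langle|W|^3e^{tW}\rangle e^{-t\langle W\rangle}$. Hence
\[
\E\ln\langle e^W\rangle=\tfrac12\E[\langle W^2\rangle-\langle W\rangle^2]+O(\beta^3\alpha^3).
\]
Since $N\alpha^2/L=a_N$, exchanging the $N$ summands one at a time costs $o(\beta)+O(\beta^2\alpha)$. Take the limit \eqref{limit}, then $\beta\to\infty$, and then $\e\to0$.
\end{proof}

\subsection{Interpolation method}

Let $a>0$. We treat one replica and two replicas together, since Sec.~\ref{seccorr} needs both. For one replica, put $Q(t)=t$, $x(t)=t$ and $y(t)=\nu'(t)$. For two replicas with overlap $q\in[0,1)$, let $Q(t)$ be the $2\times2$ matrix with diagonal entries $t$ and off-diagonal entries $t\wedge q$. The matrix $Q(t)$ and its entrywise image $\nu'(Q(t))$ are diagonal in the coordinates $u^\pm=(u^1\pm u^2)/\sqrt2$. Their eigenvalues are the nondecreasing functions
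\[
x^\pm(t)=t\pm t\wedge q,\qquad y^\pm(t)=\nu'(t)\pm\nu'(t\wedge q).
\]
We call each such coordinate a \emph{channel}. One replica has a single channel. Put
\[
\chi(z)=\int_\R\frac{dp}{2\pi(z+p^2)}=\frac1{2\sqrt z}.
\]

\begin{lemma}\label{guerra}
Fix $R$, $t_0\in[0,1]$ and a nondecreasing function $\zeta\ge0$ on $[t_0,1)$. In each channel, choose $v\in V_R$, a real number $M'$, and a positive function $z$ with $dz=\zeta\,dy$ and $\int z\,dx<\infty$. Let $U$ be the set of tuples in $\SR$ with Gram matrix $Q(1)$ such that $\|u-v\|^2\le x(1)-M'$ in each channel. Then, uniformly in the vectors $v$,
\[
\E\sup_U\sum_l\Big[G(u^l)-\tfrac12\|(u^l-v^l)'\|^2\Big]\le\sum_{\rm channels}\mathcal{P}+o(1),
\]
where
\begin{equation}\label{parisi}
2\mathcal{P}=z(t_0)[x(t_0)-M']+\chi(z(t_0))\,y(t_0)+\int_{t_0}^1\big[z\,dx+\chi(z)\,dy\big].
\end{equation}
\end{lemma}

\begin{proof}
By truncation and approximation with $z(t_0)$ fixed, we may assume that $\zeta=\zeta_j$ on $[t_j,t_{j+1})$, where $t_0<\dots<t_n=1$ and $0<\zeta_0<\dots<\zeta_{n-1}$. Write $z_j=z(t_j)$ and $y_j=y(t_j)$. In each channel, take independent isotropic Gaussian vectors $h_0,\dots,h_n$ in $V_R$, with coordinate variances $y_0/L$ and $(y_j-y_{j-1})/L$. For a function $\psi$ on $U$, define
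\[
X_n=\sup_U\Big[\psi+\sum_{\rm channels}\langle h_0+\dots+h_n,u\rangle\Big],\qquad X_j=\frac1{L\zeta_j}\ln\E_{h_{j+1}}e^{L\zeta_jX_{j+1}} .
\]
The Guerra--Talagrand bound~\cite{Guerra,Talagrand,Panchenko} at zero temperature reads
\begin{equation}\label{GT}
\E\sup_U\Big[\psi+\sum_lG(u^l)\Big]\le\E X_0-\frac12\sum_{\rm channels}\int_{t_0}^1\zeta x\,dy .
\end{equation}
To recall why, take a finite subset of $U$, the inverse temperature $\beta L$, and a Ruelle cascade with parameters $\zeta_j/\beta$. The derivative along Guerra's interpolation is a negative multiple of a Gibbs average of terms $\nu(r)-\nu(r')-(r-r')\nu'(r')$. Here $r$ is an overlap and $r'$ is an entry of some $Q(t_j)$. These terms are nonnegative by convexity. The self-overlap terms vanish because the Gram matrix is $Q(1)$. Letting $\beta\to\infty$ and exhausting $U$ gives Eq.~\eqref{GT}.

In each channel we add to $-\frac12\|(u-v)'\|^2$ the quantity
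\[
\tfrac12z_0\big[x(1)-M'-\|u-v\|^2\big]+\tfrac12(z_n-z_0)\big[x(1)-\|u\|^2\big],
\]
which is nonnegative on $U$. We then take the supremum in $X_n$ over all of $V_R$. The recursion becomes Gaussian. The step from $X_{j+1}$ to $X_j$ adds $\frac12(z_{j+1}-z_j)\|u\|^2$ inside the supremum, and produces the constant
\[
\frac1{2L\zeta_j}\sum_{|p|\le R}\ln\frac{z_{j+1}+p^2}{z_j+p^2}\le\frac12\int_{t_j}^{t_{j+1}}\chi(z)\,dy+O(1/L).
\]
After the last step, the terms in $\|u\|^2$ have canceled. The remaining supremum, that of $\langle h_0,u\rangle-\frac12\langle u-v,(z_0+p^2)(u-v)\rangle$, has mean at most $\frac12y_0\chi(z_0)+O(1/L)$. Collecting the constants and integrating $\int x\,dz$ by parts gives Eq.~\eqref{parisi}.
\end{proof}

For one replica and $M\in[0,1)$, we choose $t_0=q_M$ and $z=z_M$. This corresponds to
\begin{equation}\label{zeta}
\zeta_M=z_M'/\nu''=-\tfrac12a^{-1/3}\big(\Delta^{-1/3}\big)',
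\end{equation}
which is nonnegative and increasing by Lemma~\ref{concave}. We have $\chi(z_M)\nu''=2z_M$ on $[q_M,1)$, and $\chi(z_M)\nu'=2z_M(q_M-M)$ at $q_M$. Therefore, by Eq.~\eqref{Sz},
\begin{equation}\label{value}
\mathcal{P}=S(M)+\tfrac12z_M(q_M)(M-M').
\end{equation}

We need this bound simultaneously for all localized centers. Let $\cV(A)$ be the set of $v\in H^1(\T)$ for which $\|v\|$, $\|v'\|$ and the measure of $\{v\ne0\}$ are at most $A$. This set has an $\e$-net in $L^2$ with at most $L^{C(A,\e)}$ points. Indeed, by H\"older continuity, $|v|$ exceeds a small threshold on only boundedly many unit intervals. On these intervals the Arzel\`a--Ascoli theorem applies, and the rest of $v$ is small in $L^2$.

\begin{proposition}\label{upper}
Fix $R$, $A$ and $\e>0$. W.h.p., for all $u\in\SR$, $v\in\cV(A)$ and $M\in[0,1]$ with $\|u-\Pi v\|^2\le1-M$,
\[
\cZ(u)-\tfrac12\|(u-\Pi v)'\|^2\le S(M)+\e .
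\]
\end{proposition}

\begin{proof}
If $a=0$, use Lemma~\ref{chain}. Otherwise, round $M$ down to a fine finite grid in $[0,1)$, and then move $v$ to a sufficiently fine net. On $V_R$ we have $\|u'\|\le R\|u\|$, so the objective and the constraint change by arbitrarily small amounts. For each grid value and net point, apply Lemmas~\ref{gauss} and~\ref{guerra} and Eq.~\eqref{value}. The failure probability $Ce^{-c_0L}$ allows a union bound over the $L^C$ choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Take $u$ as in Proposition~\ref{reduce}(a), with a smaller $\delta$. Let $v=\operatorname{sgn}(u)(|u|-\e)_+$ be its soft threshold at level $\e$. Then $v\in\cV(A)$ for some fixed $A$, and
\begin{equation}\label{soft}
\|u-v\|_4\le\sqrt\e,\qquad \|u-v\|^2\le\|u\|^2-\|v\|^2,\qquad \|u'\|^2=\|v'\|^2+\|(u-v)'\|^2 .
\end{equation}
The projection $\Pi$ fixes $u$ and decreases both $L^2$ norms. Proposition~\ref{upper} with $M=\|v\|^2$ thus gives $H(u)\le\cF(v)+C\sqrt\e$, where $C$ does not depend on $\e$.
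\end{proof}

\subsection{Hessian-ascent method}

The next construction adapts those of Refs.~\cite{Subag,HS} to the elastic term $\|u'\|^2$.

\begin{proposition}\label{lower}
Fix $a>0$, $R$ and $M\in[0,1)$. Uniformly over $v\in V_R$ with $\|v\|^2=M$,
\[
\E\sup\big\{G(u)-\tfrac12\|(u-v)'\|^2:\ u\in\SR,\ u-v\perp v,v''\big\}\ge S(M)-\frac{\nu'(1)}{2\pi R}-o(1).
\]
\end{proposition}

\begin{proof}
Put $\varpi(q)=\tau(M)(q-M)/\Theta(q)$ on $[M,q_M]$ and $\varpi=1$ on $[q_M,1]$. If $M=0$, put $\varpi\equiv1$. This function is Lipschitz. It is nondecreasing, because $\Theta\ge(q-M)\Delta$ on $[M,q_M]$. It satisfies $(\varpi\nu')'=4a\max\{\tau(M),\Delta\}$. Define
\[
\chi_R(z)=\int_{-R}^R\frac{dp}{2\pi(z+p^2)},\qquad \mathsf{e}(y)=\inf_{z>0}\tfrac12[z+y\chi_R(z)]\ge\frac32\Big(\frac y4\Big)^{2/3}-\frac y{2\pi R}.
\]
By Eq.~\eqref{Sz} and Gaussian concentration, it suffices to construct a point whose value is w.h.p.\ arbitrarily close to $\int_M^1\mathsf{e}((\varpi\nu')')\,dq$, or larger. We keep $\varpi$ fixed and truncate the power series of $\nu$, which is allowed by monotone convergence. The discarded part of $G$ is independent of the constructed point and contributes $o(1)$. Thus $G$ is now a random polynomial on $V_R$.

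Let $(G_t)_{0\le t\le1}$ have independent increments and covariance $(t\wedge\tilde t)\nu/L$, with $G_1=G$. Put $r=(1-M)/n$, $q^j=M+jr$, $\varpi_j=\varpi(q^j)$ and $H_j(u)=G_{\varpi_j}(u)-\frac12\|(u-v)'\|^2$. Start at $u_0=v$, where $H_0(v)=o(1)$. Suppose that $u_j$ has mass $q^j$ and depends only on $(G_t)_{t\le\varpi_j}$. Let $E_j$ be the orthogonal complement of $v$, $v''$, $u_j$ and $\nabla H_j(u_j)$ in $V_R$. We shall set $u_{j+1}=u_j+y$, with $y\in E_j$ and $\|y\|^2=r$.

The norms of the Gaussian tensors that define $G_t$ are bounded w.h.p., since $\dim V_R=O(L)$. Those of the increment $G_{\varpi_{j+1}}-G_{\varpi_j}$ are $O(\sqrt r)$, and the increment itself is $o(1)$ at $u_j$. Taylor's formula gives
\begin{equation}\label{taylor}
H_{j+1}(u_j+y)-H_j(u_j)=\langle h,y\rangle+\tfrac12\langle y,Wy\rangle+O(r^{3/2})+o(1).
\end{equation}
Here $W$ is the compression of $\nabla^2H_j(u_j)$ to $E_j$, and $h$ is the projected gradient of the increment. Given the past, $h$ is isotropic Gaussian on $E_j$, with coordinate variance $b_j/L$, where $b_j=(\varpi_{j+1}-\varpi_j)\nu'(q^j)$.

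At a deterministic point $u$ of mass $q^j$, the Hessian of $G_{\varpi_j}$ on $u^\perp$ is a GOE matrix. Its off-diagonal variance is $t_j/L$, with $t_j=\varpi_j\nu''(q^j)$. Give each eigenvalue of $\nabla^2H_j(u)$ the weight $1/L$. By Pastur's theorem~\cite{Pastur}, the resulting measure converges to a compactly supported measure whose Stieltjes transform satisfies, for large $\lambda$,
\begin{equation}\label{pastur}
\mathcal{G}(\lambda)=\chi_R(z),\qquad z=\lambda-t_j\mathcal{G}(\lambda).
\end{equation}
Lipschitz statistics of this measure have fixed deviations with probability at most $e^{-c_0L^2}$~\cite{GZ}. The Hessian is Lipschitz in $u$, and a net of points $u$ has size $e^{O(L)}$. So the convergence is uniform in $u$. It is unaffected by compression to bounded codimension, and therefore holds for $W$. Let $\lambda_+$ be the upper edge of the limit. Equation~\eqref{pastur} extends analytically to all $\lambda>\lambda_+$, with $z>0$, because $\chi_R(0+)=\infty$ while $\mathcal{G}(\lambda)$ is finite.

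Lagrange duality for a quadratic function on a sphere gives
\[
\max_{\|y\|^2=r}\big[\langle h,y\rangle+\tfrac12\langle y,Wy\rangle\big]=\inf_{\lambda>\lambda_{\max}(W)}\tfrac12\big[\lambda r+\langle h,(\lambda-W)^{-1}h\rangle\big].
\]
We have $\lambda_{\max}(W)\ge\lambda_+-o(1)$. The spectral measure of $W$ in the vector $h$ converges weakly to $b_j$ times the limit above. Replacing $\lambda$ by $\lambda+\e$ in the resolvent decreases it and makes the test functions uniformly bounded and Lipschitz. Hence, up to $o(1)$, the maximum is at least
\[
\inf_{\lambda>\lambda_+}\tfrac12[\lambda r+b_j\mathcal{G}(\lambda)]\ge\inf_{z>0}\tfrac12[zr+(t_jr+b_j)\chi_R(z)]=r\,\mathsf{e}(t_j+b_j/r).
\]
Choose a maximizing $y$ at each step. The sum of Eq.~\eqref{taylor} over $j$ is bounded below by a Riemann sum for the required integral, up to $O(n^{-1/2})+o(1)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(b)]
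The condition $\cF(v)\ge-1/\delta$ bounds $\|v'\|$, since $\|v\|_4^4\le\|v\|_\infty^2\le\|v'\|+1/L$. After a soft threshold, we may assume that $v\in\cV(A)$. For large $R$, we project $v$, round its mass down to a finite grid in $[0,1)$, and move to a net. This gives $\tilde v=\Pi v_1$, with $v_1\in\cV(A)$, in a deterministic family of size $L^C$. Its mass $M$ is at most $\|v\|^2$. Both $\|\tilde v-v\|_4$ and $(\|\tilde v'\|-\|v'\|)_+$ are as small as we wish. By Proposition~\ref{reduce}(b), it suffices to find $u\in\SR$ close to $\tilde v$ in $L^4$, with $H(u)$ nearly $\cF(\tilde v)$ or larger.

If $a=0$, add to $\tilde v$ a constant of order $L^{-1/2}$ that brings its mass to one, and use Lemma~\ref{chain}. Let $a>0$ and $\e\in(0,1)$, and take $R$ large. Proposition~\ref{lower}, Lemma~\ref{gauss} and a union bound give, for every $\tilde v$ in the family, a point $u=\tilde v+\eta\in\SR$ with
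\[
\|\eta\|^2=1-M,\qquad \|u'\|^2=\|\tilde v'\|^2+\|\eta'\|^2,\qquad \cZ(u)-\tfrac12\|\eta'\|^2\ge S(M)-\e .
\]
Lemma~\ref{chain} gives $\cZ(u)\le C(1+\|\eta'\|)$. So $\|\eta'\|$ and $\|\eta\|_\infty$ are bounded independently of $R$ and $\e$.

The upper bound now forces $\eta$ to be delocalized. Let $\eta_1$ be the soft threshold of $\eta$ at level $\e$. Apply Proposition~\ref{upper} with center $v_1+\eta_1$, noting that $u-\Pi(v_1+\eta_1)=\Pi(\eta-\eta_1)$. By Eq.~\eqref{soft} applied to $\eta$, we obtain $S(M)-\e\le S(M+\|\eta_1\|^2)+\e$. Since $S'\le-a^{2/3}/2$, this gives $\|\eta_1\|^2\le C\e$. Hence $\|\eta\|_4\le C\e^{1/4}$ and $H(u)\ge\cF(\tilde v)-C\e^{1/4}$.
\end{proof}

\section{Storage capacity}

We use two classical facts about $\cE$ on the line~\cite{Nagy,CL}. First, its maximum at mass $M>0$ is $\kappa^2M^3/216$, attained exactly at the translates of $\pm v_M$, where
\begin{equation}\label{soliton}
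v_M(x)=M\sqrt{\kappa/12}\;\sech(\kappa Mx/6).
\end{equation}
Second, every maximizing sequence has a subsequence that converges in $H^1(\R)$ after translations. We therefore define
\begin{equation}
\Phi(M)=\frac{\kappa^2M^3}{216}+S(M),\qquad \Phi'(M)=\frac12\Big[\Big(\frac{\kappa M}6\Big)^2-\big(a\tau(M)\big)^{2/3}\Big].
\end{equation}
Thus $\Phi$ increases exactly where $a<\mathsf{a}(M)=(\kappa M/6)^3/\tau(M)$.

The function $\mathsf{a}$ vanishes at both ends of $[0,1]$, and its derivative has the sign of $3q_M-4M$. While $q_M<1$, this is the sign of $4-q\Delta(q)/\Theta(q)$ at $q=q_M$. That expression is strictly decreasing, because $\Theta$ has nonnegative coefficients and is not a monomial. Once $q_M=1$, the sign is that of $3-4M$. Hence $\mathsf{a}$ first increases strictly and then decreases strictly. Maximizing $M^3(q-M)/\Theta(q)$ over $M$ first, we find its maximum,
\begin{equation}\label{ac}
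a_c=\frac{\kappa^3}{2048}\max_{0<q\le1}\frac{q^4}{\Theta(q)} .
\end{equation}
For $a<a_c$, let $M_-<M_+$ be the two roots of $\mathsf{a}(M)=a$. They are $0$ and $1$ when $a=0$. The function $\Phi$ increases on $[M_-,M_+]$ and decreases elsewhere. For $a\ge a_c$ it is strictly decreasing. For each $M>0$, the difference $\Phi(M)-\Phi(0)$ decreases strictly with $a$. So there is a unique $a_*\in(0,a_c)$ at which $\Phi(M_+)=\Phi(0)$.

Let $\cM$ be the set of translates of $\pm v_{M_+}$, periodized on $\T$ and normalized to mass $M_+$.

\begin{theorem}\label{th2}
Fix $T\in[0,1)$ and take the limit \eqref{limit}.

(a) Let $a<a_c$. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$, there is $c_0>0$ for which, w.h.p.,
\[
\sF(\cM^{\delta_0}\setminus\cM^\delta)\le\Phi(M_+)-c_0 .
\]
Moreover, $\sF(\cM^\delta)$ and, uniformly in $v\in\cM$, $\sF(\{v\}^\delta)$ converge in probability to $\Phi(M_+)$.

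(b) Let $a\ge a_c$. For each $\delta>0$ there is $c_0>0$ for which the following holds w.h.p. Every set $\cA\subset\{v:\|v\|_4\ge\delta\}$ with $\sF(\cA)\ge-1/\delta$ satisfies $\sF(\cA^\delta)\ge\sF(\cA)+c_0$.

(c) The total scaled free energy converges in probability to $\max\Phi$. For every $\delta>0$, the Gibbs measure concentrates on $\{\phi_s\in\cM^\delta\}$ if $a<a_*$, and on $\{\|\phi_s\|_4\le\delta\}$ if $a>a_*$. At $T=0$, this holds w.h.p.\ for all ground states.
\end{theorem}

Part (a) says that the solitons are surrounded by a free-energy barrier of order $N\Lambda(0)/d^2$. Part (b) says that, from $a_c$ on, no set of localized profiles with bounded scaled free energy has such a barrier, whatever its shape. This is the sense in which $a_c/\sigma^2$ is the storage capacity.

\begin{proof}
A function of mass at most one on $\T$ has a point where $|v|\le L^{-1/2}$. Cut the ring there and extend $v$ to the line by two linear pieces of unit length. This changes the mass and $\cE$ by $O(1/L)$. Hence
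\begin{equation}\label{FPhi}
\cF(v)\le\Phi(\|v\|^2)+o(1).
\end{equation}
If equality holds asymptotically and the mass tends to $M_+$, the compactness of maximizing sequences shows that the $L^4$ distance from $v$ to $\cM$ tends to zero. Conversely, periodized solitons attain the bound up to $o(1)$.

(a) Solitons are bounded in $L^{4/3}$. By H\"older's inequality, every $v\in\cM^{2\delta_0}$ therefore has mass at least $M_+-C\delta_0$. This exceeds $M_-$ when $\delta_0$ is small. On this range of masses, $\Phi$ has its unique maximum at $M_+$. It follows that $\cF\le\Phi(M_+)+o(1)$ on $\cM^{2\delta_0}$, with a fixed gap outside $\cM^{\delta/2}$. Apply Theorem~\ref{th1} with an arbitrarily small parameter.

(b) By Theorem~\ref{th1}, it suffices to prove a deterministic statement for large $L$. If $\|v\|_4\ge\delta/2$ and $\cF(v)\ge-2/\delta$, then $\cF$ can be raised by a fixed amount within $L^4$ distance $\delta/2$ of $v$.

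Suppose that a sequence $v_n$ violates this, with possible gains tending to zero. It is bounded in $H^1$, and $\|v_n\|_\infty\ge\delta^2/4$. After translation, a subsequence converges locally uniformly, and weakly in $H^1_{\rm loc}$, to some $v\in H^1(\R)$ of mass $M>0$. We may assume that $\|v_n\|^2\to M+M'$, with $M'\ge0$. For $l<1$, the function $v^{(l)}(x)=l\,v(lx)$ has mass $lM$ and $\cE(v^{(l)})=l^3\cE(v)$. Since $\cE(v)\le\kappa^2M^3/216$ and $S$ is concave,
\[
\cE(v^{(l)})-\cE(v)+S(lM+M')-S(M+M')\ge\Phi(lM)-\Phi(M)>0 .
\]
Take $l$ close to one, and approximate $v^{(l)}-v$ in $H^1$ by a smooth function $\eta$ of compact support. Then $\|\eta\|_4<\delta/2$, the mass of $v_n+\eta$ is eventually less than one, and $\cF(v_n+\eta)-\cF(v_n)$ has a positive limit. This is a contradiction.

(c) The first claim follows from Eq.~\eqref{FPhi} and Theorem~\ref{th1}. If $a<a_*$, near-maximizers of $\cF$ have mass close to $M_+$, so they approach $\cM$. If $a>a_*$, they have vanishing mass and bounded derivative, so they vanish in $L^4$. In both cases, Theorem~\ref{th1} gives a fixed gap in $\sF$ for the complement of the stated set.
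\end{proof}

A single spin flip moves $\phi_s$ by $o(1)$ in $L^4$. At $T=0$, part (a) therefore shows that a state of lowest energy in $\cM^{\delta_0}$ lies in $\cM^\delta$ and is stable under all single flips. For $T>0$, start the Glauber dynamics from the Gibbs measure restricted to $\cM^{\delta_0}$. Until it leaves $\cM^\delta$, it agrees with the restricted dynamics, which is stationary. By a union bound, it stays in $\cM^\delta$ w.h.p.\ for $\exp(c_0N/d^2)$ steps.

\section{Relationship between pattern separation and attractor correlation}\label{seccorr}

Let $a<a_c$, and write $M=M_+$ and $\tau=\tau(M_+)$. Measured in patterns, the soliton \eqref{soliton} has width
\begin{equation}\label{ell}
\ell=\frac{6\sigma^2}{\kappa M}.
\end{equation}
Two solitons whose centers are $r$ patterns apart have the limiting inner product
\[
\omega=M\,\frac{r/\ell}{\sinh(r/\ell)} .
\]
The two attractors also respond to the same noise, which raises their correlation. The function $q-\Theta(q)/\tau$ increases strictly from $-M$ to $M$ on $[-q_M,q_M]$. For $0<\omega<M$, let $q_\omega$ be the root in this interval of
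\begin{equation}\label{qomega}
q-\Theta(q)/\tau=\omega .
\end{equation}
When $a=0$, this means $q_\omega=\omega$.

\begin{theorem}\label{th3}
Fix $T\in[0,1)$ and take the limit \eqref{limit} with $a<a_c$. Let $v^1,v^2\in\cM$ be positive solitons centered at two patterns $r$ steps apart, where $r/\ell$ has a finite positive limit. Draw $s^1,s^2$ independently from the Gibbs measures restricted to $\phi_s\in\{v^1\}^\delta$ and $\phi_s\in\{v^2\}^\delta$. At $T=0$, take any states of lowest energy in these sets. For each $\e>0$ and all sufficiently small fixed $\delta>0$, w.h.p.,
\[
\Big|\frac1N\sum_is_i^1s_i^2-\Gamma(q_\omega)\Big|\le\e .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th2}(a), the set of all pairs has scaled free energy $2\Phi(M)+o(1)$. We show that the set $\cS$ of pairs violating the conclusion has a smaller value, with a fixed gap. Apply the proof of Proposition~\ref{reduce}(a) to both replicas. Equation~\eqref{HS} then bounds the free energy of $\cS$ by a supremum of $\Psi(w^1)+\Psi(w^2)-I$. Here $I$ is defined from $\mathbb{Q}_{w^1}\otimes\mathbb{Q}_{w^2}$, or from the sum of the two deficits at $T=0$. By Eq.~\eqref{apriori}, we need only consider $u^l$ with $\|u^l\|_*\le C$, $\|u^l\|\to1$ and $\|u^l-v^l\|_4\le\delta+o(1)$. Fix $\e'>0$, small compared with $\e$.

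\emph{Case 1: $|\langle u^1,u^2\rangle-q_\omega|\le\e'$.} The average $N^{-1}\sum_if'(\xi_i\cdot w^1)f'(\xi_i\cdot w^2)$ is uniformly within $o(1)$ of its expectation. Indeed, $f'$ is a mixture of shifted sign functions. Intersections of two half-spaces in $\R^P$ have Vapnik--Chervonenkis dimension $O(P)$, so the expected uniform error is $O(\sqrt\alpha)$~\cite{Vershynin}. Since $\max_\mu|w^l_\mu|\to0$, the central limit theorem shows that this average is within $\e/2$ of $\Gamma(q_\omega)$.

For $T>0$, Hoeffding's inequality now gives $I\ge c_0$. At $T=0$, a pair in $\cS$ must differ from the signs of the fields $\xi_i\cdot w^l$ in at least $\e N/4$ places in total. By the same uniform estimate, fewer than $\e N/8$ of these fields are smaller in absolute value than a suitable $c_0$. So again $I\ge c_0$. As $c_0\gg\sigma^{-2}$, this case is negligible.

\emph{Case 2: $|\langle u^1,u^2\rangle-q_\omega|>\e'$.} As before, we pass to points $u^l\in\SR$, at a cost $\delta$ for large $R$. A small rotation of $u^2$ puts $q=\langle u^1,u^2\rangle$ on a finite grid in $(-1,1)$, at a further cost $\delta$. We then have $\|u^l-v^l\|_4\le3\delta$ and $|q-q_\omega|\ge\e'/2$. The functions $v^l$ and $(v^l)''$ are bounded in $L^{4/3}$. Hence
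\[
H(u^l)\le\frac{\kappa^2M^3}{216}+\cZ(u^l)-\tfrac12\|(u^l-v^l)'\|^2+C\delta,\qquad \|u^\pm-v^\pm\|^2\le1\pm q-(M\pm\omega-C\delta).
\]
If $a=0$, then $M=1$ and $\|u^l-v^l\|^2\le C\delta$, so this case is empty for small $\delta$.

Let $a>0$. Since $G$ is even, we may assume $q\ge0$ by changing the signs of $u^2$, $v^2$ and $\omega$. We replace $v^l$ by $\Pi v^l$, which preserves both inequalities. Apply Lemma~\ref{guerra} with $t_0=q_M$ and $M'^\pm=M\pm\omega-C\delta$. Take $\zeta=\zeta_M/2$ below $q$ and $\zeta=\zeta_M$ above $q$, and put
\[
z^+(t)=z_M(t),\qquad z^-(t)=z_M(t\vee q)+e,\qquad |e|\le\tfrac12z_M(q_M).
\]
The shift $e$ plays the role of Talagrand's Lagrange multiplier~\cite{Talagrand}. At $e=0$, Eq.~\eqref{parisi} gives
\[
\mathcal{P}^++\mathcal{P}^-=2S(M)+C\delta\,z_M(q_M)-\tfrac12\big[z_M(q\vee q_M)-z_M(q_M)\big]M'^- .
\]
The last term is nonpositive for small $\delta$, because $|\omega|<M$. The integral in $\mathcal{P}^-$ is stationary in $e$, because $\chi'(z_M)\nu''=-1$ on $[q_M,1)$. Also $\chi''$ is bounded on the range of $z^-$. Differentiating the two boundary terms, we obtain
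\[
\mathcal{P}^++\mathcal{P}^-\le2S(M)+C\delta+\frac e2\Big[\omega-\bar q+\frac{\Theta(\bar q)}{\tau}\Big]+Ce^2,\qquad \bar q=q\wedge q_M,
\]
where $C$ does not depend on $q$, $R$ or $\delta$. The bracket is bounded away from zero in Case 2. A suitable small $e$ therefore gives $2S(M)+C\delta-c_0$, with $c_0$ independent of $\delta$ and $R$. Lemma~\ref{gauss} transfers this bound to $\cZ$ for each grid value of $q$. Taking $\delta$ small completes the proof.
\end{proof}

\section{Results}

At zero temperature, all quantities are elementary. Write $q_{M_+}=\sin\theta$, so that $\tau(M_+)=1/\cos\theta$. The branch of correlated attractors is
\begin{equation}
M_+=\sin\theta-\theta\cos\theta,\qquad \lim\alpha d^2=\frac{M_+^3\cos\theta}{72},\qquad \theta_c<\theta\le\frac\pi2,
\end{equation}
where $\theta_c\approx1.3932$ solves $\tan\theta=4\theta$. In the sense of Theorem~\ref{th2}, the attractor centered at pattern $\mu_0$ has overlaps
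\begin{equation}
m^\mu\simeq\frac{M_+}{\sqrt{2\pi}\,d}\,\sech\frac{\mu-\mu_0}{\ell},\qquad \ell\simeq\frac{2d^2}{M_+}.
\end{equation}
As the load rises from zero to capacity, $M_+$ falls from $1$ to about $0.738$. The width thus grows from $2d^2$ to about $2.71d^2$, and the attractor then disappears discontinuously. The capacity is
\begin{equation}
\alpha_c\simeq\frac{3}{2048\,d^2}\,\frac{\sin^4\theta_c}{\theta_c}\approx\frac{9.87\times10^{-4}}{d^2}.
\end{equation}
The solitons are the ground states up to $\alpha_*\approx5.9\times10^{-4}/d^2$, a value obtained by solving $\Phi(M_+)=\Phi(0)$ numerically.

By Theorem~\ref{th3}, the correlation $\mathcal{C}$ between two attractors $r$ patterns apart is the root in $(0,2\theta/\pi)$ of
\begin{equation}
\sin\frac{\pi\mathcal{C}}2-\frac{\pi\mathcal{C}}2\cos\theta=M_+\frac{r/\ell}{\sinh(r/\ell)} .
\end{equation}
At vanishing load this becomes $\mathcal{C}=\frac2\pi\arcsin[(r/\ell)/\sinh(r/\ell)]$. At every load below capacity, the distance at which $\mathcal{C}$ falls to a given small level is asymptotically proportional to $d^2$.

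Replica symmetry breaking affects these results at leading order. At $T=0$ we have $q_M<1$ for every $M<1$, and the optimal parameter \eqref{zeta} is continuous and strictly increasing on $[q_M,1)$. This is a solution with full replica symmetry breaking, of the kind found for elastic lines in random media~\cite{MP}. The replica-symmetric choice $q=1$ in Eq.~\eqref{ac} would give $a_c=1/(1024\pi)$, which is too small by about $5.5\%$.

Thermal noise changes the constants but not the powers of $d$. As $T\to1$, the limiting formulas give $\kappa\sim2(1-T)$ and $\Theta(q)\to q$. Hence $a_c\sim(1-T)^3/256$, and the width at vanishing load is asymptotic to $3\sigma^2/(1-T)$.

Finally, the learning rule enters the width and the capacity only through $\sigma^2=-\Lambda''(0)/\Lambda(0)$. This gives a precise form, for large $d$, to the link between span and spectrum suggested in Ref.~\cite{Zhou}. The capacity times the width at vanishing load tends to $6a_c/\kappa$, independently of $c$ and $\gamma$. A longer learning window therefore lengthens the associations and lowers the capacity by the same factor.

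\section{Concluding remarks}

We have determined the free-energy landscape of the network with long Hebbian length and positive delayed coupling, on the scale where localization and interference between patterns compete. The correlated attractors are solitons extending over order $d^2$ patterns, and they survive up to an explicit load of order $d^{-2}$. All centers have the same free energy on this scale, so the solitons form a continuous attractor to this accuracy.

The theorems are asymptotic in $d$, and do not describe the narrow fixed points found for $d=1,2$ in Refs.~\cite{GTA,Jiang}. They do not exclude metastable states with smaller barriers, or with free energy far from the optimum on the scale $d^{-2}$. We have also not proved that the dynamics started from a single stored pattern reaches a soliton. Another open case is unlearning, $\gamma<0$. There the top of the spectrum lies at a nonzero wave number, and we expect the oscillating attractors of Ref.~\cite{Jiang} to become solitons with a carrier wave.

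\end{document}
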